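\documentclass[abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}

\title{Minimax Designs for Noisy Derivative-Free Models:\\ Sharp Dimension Exponents at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately any design can recover the $j$th derivative of a function on $\R^d$, in operator norm, from values with adversarial errors of size at most $\eps$. The derivative of order $p-1$ is $L$-Lipschitz, and $1\le j<p$ are fixed integers. Given a budget of at least $(2pd)^j$ evaluations, the minimax error of deterministic methods is
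\[
d^{\alpha}L^{j/p}\eps^{1-j/p},\qquad \alpha=\frac{p-j}{2}\sum_{i=1}^{j}\frac1{p-i},
\]
up to factors polylogarithmic in the total number of evaluations. The lower bound allows adaptive sampling, nonlinear estimators, and reuse of arbitrary prior points. An explicit design with $j$ different step sizes attains the exponent. For randomized methods, the exponent is $j(p-j)/(2p)$. It follows that E-optimal spectral designs have the best deterministic exponent for first-order models, and that this property fails at second order. For Lipschitz Hessians, least squares on a well-conditioned design has exponent at least $1$, whereas the optimum is $3/4$. We also determine, up to the same type of factors, the first- and second-order noise floors of deterministic derivative-free optimization.
\end{abstract}

{\small
\noindent\textbf{Key words.} optimal design, derivative-free optimization, bounded noise, minimax error, Goncharov polynomials.

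\noindent\textbf{AMS subject classifications.} Primary: 90C56. Secondary: 62K05, 65D25, 65Y20.
}

\section{Introduction}

A derivative-free optimization (DFO) method learns about an objective $g:\R^d\to\R$ by choosing points at which to evaluate it. When the values are inexact, this is a problem of experimental design. Points close to the incumbent amplify the evaluation errors, and distant points reveal little about the derivatives at the incumbent.

Kleywegt, Milz, Singh, and Xie \cite{KMSX} approach this problem through the information matrix. They bound the error of a least-squares gradient by means of the smallest eigenvalue of that matrix, and they compute the design in a Euclidean ball that maximizes this eigenvalue, taking earlier evaluations into account. They ask whether a similar theory holds for second-order models.

The eigenvalue is a surrogate for the quantity of interest, which is the error of the model. We optimize the error itself, over all designs and all estimators, for models of every order.

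\subsection{Minimax Design Problem}

The norm of a vector is Euclidean. The norm of a multilinear form is its largest absolute value on unit vectors, so the norm of a Hessian is its operator norm. Fix integers $1\le j<p$ and numbers $L,\eps>0$. Call a pair $(g,\tilde g)$ of functions on $\R^d$ \emph{admissible} if $g\in C^{p-1}$ and
\begin{equation}\label{eq:class}
\|D^{p-1}g(x)-D^{p-1}g(x')\|\le L\|x-x'\|,\qquad |\tilde g(x)-g(x)|\le\eps\qquad\text{for all }x,x'.
\end{equation}
The model of \cite{KMSX} bounds the errors of differences by $\eps_{\rm abs}$. After a constant is added to $g$, it is \eqref{eq:class} with $p=2$ and $\eps=\eps_{\rm abs}/2$.

A \emph{method} knows $L$, $\eps$, an incumbent $y$, and the values of $\tilde g$ on a given set of $q$ prior points. It evaluates $\tilde g$ at up to $k$ further points, chosen adaptively anywhere in $\R^d$, and returns an estimate $\widehat T$ of $D^jg(y)$. The minimax design problem is to determine
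\begin{equation}\tag{Minimax-Design}
E_{\rm det}=\inf_{\text{deterministic methods}}\ \sup_{(g,\tilde g)\text{ admissible}}\|\widehat T-D^jg(y)\|.
\end{equation}
We also consider $E_{\rm ran}$, the infimum of the errors that a randomized method can guarantee with probability at least $2/3$ on each admissible pair.

Throughout,
\[
\eta_0=L^{j/p}\eps^{1-j/p},\qquad \Lambda=\log\big(e(q+k+1)\big).
\]
The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. The substitution $g(x)=\eps\, g_1\big((L/\eps)^{1/p}(x-y)\big)$ shows that both minimax errors are proportional to $\eta_0$. The question is how they depend on the dimension. In the proofs we take $y=0$ and $L=\eps=1$.

\subsection{Motivation from Derivative-Free Optimization}

\paragraph{First-Order Models.}
Let $(j,p)=(1,2)$. With no prior points and $d$ orthonormal directions, which form an E-optimal design, the bound in \cite{KMSX} is $\sqrt{2dL\eps_{\rm abs}}$. A method that relies on this bound loses its descent guarantee once the gradient is that small. One would like to know whether more points, reused points, or a better estimator can remove the factor $\sqrt d$.

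\paragraph{Second-Order Models.}
Let $(j,p)=(2,3)$. Finite differences with a single step size estimate each entry of the Hessian to within $C\eta_0$, and hence the matrix to within $Cd\,\eta_0$. The following example does better.

\begin{example}\label{ex:two}
Let $\delta=(3\eps/L)^{1/3}$ and $R=d^{1/4}\delta$, and set
\[
\widehat H_{lm}=\frac1{4R\delta}\sum_{\sigma,\sigma'\in\{-1,1\}}\sigma\sigma'\,\tilde g(y+\sigma Re_l+\sigma'\delta e_m).
\]
The central differences with step $\delta$ estimate $\nabla g(y\pm Re_l)$ to within $\sqrt d\,(L\delta^2/6+\eps/\delta)=LR^2/2$. The outer difference therefore estimates row $l$ of the Hessian to within $LR/2+LR/2$, where the second term is its truncation error. Thus
\[
\|\widehat H-\nabla^2g(y)\|\le\sqrt d\,LR=d^{3/4}(3L^2\eps)^{1/3}.
\]
\end{example}

The points in this example form $2d$ small clusters, an arrangement that spectral criteria penalize. We show that no deterministic design of polynomial size improves its exponent.

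\subsection{Our Contributions}

Define
\[
\alpha=\frac{p-j}{2}\sum_{i=1}^{j}\frac1{p-i},\qquad \beta=\frac{j(p-j)}{2p}.
\]
We have $\beta<\alpha\le j/2$, and $\alpha=j/2$ only when $j=1$.

\begin{theorem}\label{thm:main}
Let $1\le j<p$ and $d\ge3$. The following statements hold for every set of $q$ prior points.
\begin{enumerate}
\item For every $k$, $E_{\rm det}\ge c\,(d/\Lambda^3)^{\alpha}\eta_0$. If $k\ge(2pd)^j$, then $E_{\rm det}\le C d^{\alpha}\eta_0$.
\item For every $k$, $E_{\rm ran}\ge c\,(d/\Lambda)^{\beta}\eta_0$. If $k\ge(2pd)^j$, then $E_{\rm ran}\le C d^{\beta}(\log d)^{(j-1)/2}\eta_0$.
\end{enumerate}
Both upper bounds are attained by Algorithm~\ref{alg}, which is nonadaptive and linear in the data. Its randomized version succeeds with probability at least $1-e^{-d}$.
\end{theorem}

The exponents are therefore exact whenever $k\ge(2pd)^j$ and $q+k\le\exp(d^{o(1)})$. The first few are as follows.
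\begin{center}
\begin{tabular}{llccc}
\toprule
Target & Lipschitz derivative & $(j,p)$ & $\alpha$ & $\beta$\\
\midrule
gradient & first & $(1,2)$ & $1/2$ & $1/4$\\
gradient & second & $(1,3)$ & $1/2$ & $1/3$\\
Hessian & second & $(2,3)$ & $3/4$ & $1/3$\\
Hessian & third & $(2,4)$ & $5/6$ & $1/2$\\
third derivative & third & $(3,4)$ & $11/12$ & $3/8$\\
\bottomrule
\end{tabular}
\end{center}
The size of the deterministic design also has optimal order. If $q+k<\binom{d+j-1}{j}$, then a nonzero homogeneous polynomial of degree $j$ vanishes at all points that a method uses on the input $\tilde g=0$, so $E_{\rm det}=\infty$.

The main contribution is the deterministic lower bound. We pass a nearly flat hypersurface through all the design points and smooth it at $j$ different scales. We then integrate a constant $j$ times in the transverse direction, starting each integration on a different one of these surfaces. The resulting function is small on the design and has a large $j$th derivative everywhere.

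Section~\ref{sec:dfo} gives two applications.
\begin{itemize}
\item Although E-optimal designs attain the deterministic exponent for gradients, well-conditioned quadratic regression cannot attain it for Lipschitz Hessians (Proposition~\ref{prop:spectral}).
\item The deterministic lower bounds persist when the task is to find an approximately stationary point (Corollary~\ref{cor:floor}). Even for strongly convex functions with condition number $3$, deterministic methods with polynomially many evaluations cannot guarantee an objective gap below $c\,d\eps/\log^3d$, where $c$ here depends on the polynomial. A randomized method reaches $C\sqrt d\,\eps$.
\end{itemize}

\subsection{Related Literature}

Balancing truncation against noise is classical in numerical differentiation; see \cite{MW} for DFO and \cite{MR} for the framework of optimal recovery. Box and Draper \cite{BD} observed that model bias can matter more than variance in the choice of a response surface design. In DFO, error bounds are usually expressed through the conditioning of the sample set \cite{CSV}. Berahas, Cao, Choromanski, and Scheinberg \cite{BCCS} compare gradient estimators under bounded noise and obtain the order $\sqrt{dL\eps}$ for forward differences. Recent work chooses directions through spectral criteria \cite{KMSX} or spherical designs \cite{FPBS}.

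The deterministic Hessian bounds known to us grow at least linearly in $d$; see, for example, \cite{DG}. Differencing an estimated gradient is an old idea, and the generalized simplex Hessians of \cite{HJP} allow different direction sets at the two levels. Our deterministic design is of this type, with a dimension-dependent ratio between the steps. We know of no earlier determination of $\alpha$, or of a matching lower bound for arbitrary deterministic designs.

The randomized part is closer to existing work. Risteski and Li \cite{RL} and Jin, Liu, Ge, and Jordan \cite{JLGJ} use smoothing for upper bounds and a direction concealed by noise for lower bounds. The noise threshold in \cite{JLGJ} for second-order stationarity corresponds to $\beta=1/3$, and Section~\ref{sec:ranlow} adapts the idea behind their lower bound. Feng and Wang \cite{FW} estimate gradients and Hessians with random orthonormal frames. Loginov et al.\ \cite{LDT} use random frames in a study of admissible noise for highly smooth objectives. We treat the randomized case at all orders, with $O(d^j)$ evaluations, to identify the gap between the two kinds of methods. Peng, Tang, and Jia \cite{PTJ} study a different price of determinism, measured in the number of oracle calls.

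\section{Lower Bounds for Minimax Design}

We repeatedly use the higher-order chain rule
\begin{equation}\label{eq:chain}
D^r(\Phi\circ\psi)[v_1,\ldots,v_r]=\sum_{\pi}(D^{|\pi|}\Phi)(\psi)\Big[\big(D^{|S|}\psi[v_i:i\in S]\big)_{S\in\pi}\Big],
\end{equation}
where $\pi$ ranges over the partitions of $\{1,\ldots,r\}$. The number of terms does not depend on $d$. We also use the bound \cite[Lemma~2.2]{Ball}
\begin{equation}\label{eq:cap}
\Pr\big(|u^\top v|>t\|v\|\big)\le2e^{-dt^2/2}
\end{equation}
for a uniformly distributed unit vector $u\in\R^d$.

Fix a smooth function $\zeta:\R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $(-2,2)$. Put $\chi(x)=1-\zeta(\|x\|^2)$. This cutoff equals $1$ on the unit ball and vanishes for $\|x\|\ge\sqrt2$. Its derivatives up to order $p$ are bounded by $C$.

\subsection{The Deterministic Lower Bound}

In this subsection and the next two, $X\subset\R^d$ is a set of at most $n$ points that contains $0$, and $\Lambda=\log(en)$.

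\begin{proposition}\label{prop:fool}
Suppose that $d\ge C\Lambda^3$. There are a unit vector $u$, a number $\gamma$ with $c(d/\Lambda^3)^\alpha\le\gamma\le d^\alpha$, and a smooth function $f$ such that
\begin{align*}
&|f(x)|\le1\quad\text{and}\quad |u^\top x|\le\|x\|/2 &&\text{for }x\in X,\\
&\|D^pf(x)\|\le1\quad\text{and}\quad\|D^jf(x)-\gamma u^{\otimes j}\|\le\gamma/2 &&\text{for }x\in\R^d.
\end{align*}
\end{proposition}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(1)]
Run a deterministic method with all answers equal to zero. Let $X$ consist of $0$, the prior points, and the queried points, and take $n=q+k+1$. For either sign, let $g=\pm f$, and let $\tilde g$ equal $0$ on $X$ and $g$ elsewhere. Both pairs are admissible and produce the same output. On one of them the error is at least $\|D^jf(0)\|\ge\gamma/2$.

If $d<C\Lambda^3$, it suffices to prove a constant lower bound. The same argument gives one with $f(x)=\sin x_1$ for odd $j$ and $f(x)=\cos x_1$ for even $j$.
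\end{proof}

The next two subsections prove Proposition~\ref{prop:fool}.

\subsection{A Nearly Flat Surface Through the Design}

Let $\kappa_0=2\sqrt{\Lambda/d}$. By \eqref{eq:cap} and a union bound over fewer than $n^2/2$ pairs, there is a unit vector $u$ with
\begin{equation}\label{eq:flat}
|u^\top(x-x')|\le\kappa_0\|x-x'\|\qquad\text{for all }x,x'\in X.
\end{equation}
Consider McShane's extension \cite{McS},
\[
h_*(x)=\min_{x'\in X}\big\{u^\top x'+\kappa_0\|x-x'\|\big\}.
\]
It is $\kappa_0$-Lipschitz, and \eqref{eq:flat} gives $h_*(x)=u^\top x$ on $X$. Thus $X$ lies on the surface where
\[
w(x)=|u^\top x-h_*(x)|
\]
vanishes. We first smooth $h_*$ at every scale without losing a power of $d$.

\begin{lemma}\label{lem:smooth}
There are a constant $C_1\ge2$, depending only on $p$, and a smooth function $h:\R^d\times(0,\infty)\to\R$ such that, with $\kappa=C_1\Lambda^{3/2}/\sqrt d$,
\[
|h(x,t)-h_*(x)|\le\kappa t,\qquad \|D^rh(x,t)\|\le\kappa t^{1-r}\quad(1\le r\le p).
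\]
The derivatives are taken jointly in $(x,t)$.
\end{lemma}

\begin{proof}
For $s>0$, define the soft minimum
\[
H_s(x)=-\kappa_0s\log Z_s(x),\qquad
Z_s(x)=\sum_{x'\in X}\exp\bigg(-\frac{u^\top x'}{\kappa_0s}-\sqrt{1+\frac{\|x-x'\|^2}{s^2}}\bigg).
\]
Replacing $\|x-x'\|$ by $(\|x-x'\|^2+s^2)^{1/2}$ raises the minimum that defines $h_*$ by at most $\kappa_0s$. Passing to the soft minimum lowers it by at most $\kappa_0s\log n$. Hence $|H_s-h_*|\le\kappa_0\Lambda s$.

By \eqref{eq:chain}, the derivatives of $x\mapsto(1+\|x\|^2)^{1/2}$ of orders $1,\ldots,p$ are bounded by $C$. Each exponent in $Z_s$ therefore has $r$th derivative at most $Cs^{-r}$. All summands are positive, so $\|D^rZ_s\|\le Cs^{-r}Z_s$. Another application of \eqref{eq:chain} gives $\|D^rH_s\|\le C\kappa_0s^{1-r}$.

Let $\omega\ge0$ be a fixed smooth function supported in $[1,2]$ with integral $1$, and put
\[
h(x,t)=\int_0^\infty H_s(x)\,t^{-1}\omega(s/t)\,ds.
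\]
Then $|h-h_*|\le2\kappa_0\Lambda t$. The $b$th derivative of the kernel in $t$ has $L^1$ norm at most $Ct^{-b}$. Consequently $\|D_x^a\partial_t^bh\|\le C\kappa_0t^{1-a-b}$ when $a\ge1$. When $a=0$ and $b\ge1$, the differentiated kernel has integral zero. We may then replace $H_s$ by $H_s-h_*$, which gives $|\partial_t^bh|\le C\kappa_0\Lambda t^{1-b}$.
\end{proof}

The hypothesis $d\ge C\Lambda^3$ makes $\kappa$ smaller than any required constant. In particular, we assume $\kappa_0\le\kappa\le1/4$.

We next let the smoothing scale grow with the distance from the surface. The function $\tau_R$ below plays the role of the regularized distance in Whitney's extension theory \cite[Chapter~VI]{Stein}, with constants independent of $d$.

\begin{lemma}\label{lem:scale}
For $R>0$, let
\[
\tau_R(x)=R+\int_R^\infty\zeta\Big(\frac{u^\top x-h(x,s)}{s}\Big)\,ds,\qquad h_R(x)=h(x,\tau_R(x)).
\]
These functions are smooth, $\tau_R$ is non-decreasing in $R$, and
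\begin{gather}
\max\{R,w/3\}\le\tau_R\le\max\{R,2w\},\label{eq:tau}\\
|h_R-h_*|\le\kappa\tau_R,\qquad\|D^rh_R\|\le C\kappa\tau_R^{1-r}\quad(1\le r\le p).\label{eq:hR}
\end{gather}
\end{lemma}

\begin{proof}
The absolute value of the argument of $\zeta$ differs from $w/s$ by at most $\kappa$. The integrand therefore equals $1$ for $s\le w/3$ and $0$ for $s\ge2w$. This proves \eqref{eq:tau}. It also shows that the integral is locally over a bounded interval, so $\tau_R$ is smooth. Monotonicity in $R$ follows from $\zeta\le1$.

Let $m=\max\{R,w/3\}$. The $r$th derivative of the integrand in $x$ is at most $Cs^{-r}$, and it contributes only for $m\le s\le2w$. Since $2w\le6m$ and $\tau_R\le6m$, we obtain $\|D^r\tau_R\|\le C\tau_R^{1-r}$. The map $x\mapsto(x,\tau_R(x))$ satisfies the same bound. In the chain rule for $D^rh_R$, a partition with $b$ blocks thus contributes at most $\kappa\tau_R^{1-b}\cdot C\tau_R^{b-r}$. This and Lemma~\ref{lem:smooth} give \eqref{eq:hR}.
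\end{proof}

\subsection{A Function That the Design Cannot Detect}

The Goncharov polynomials \cite{Gon} are defined by $G_0=1$ and
\[
G_m(z;a_1,\ldots,a_m)=\int_{a_1}^zG_{m-1}(s;a_2,\ldots,a_m)\,ds.
\]
The polynomial $G_m$ has total degree $m$ and satisfies $\partial_z^mG_m=1$. We need two of its elementary properties.

\begin{lemma}\label{lem:gon}
Let $m\le p$.
\begin{enumerate}
\item For $1\le i\le m$,
\[
\partial_{a_i}G_m=-G_{i-1}(z;a_1,\ldots,a_{i-1})\,G_{m-i}(a_i;a_{i+1},\ldots,a_m).
\]
\item Let $0<\rho\le\rho_1\le\cdots\le\rho_m$. Suppose that $|z-z_0|\le\rho_1$ and $|a_l-z_0|\le\rho_l$ for some $z_0$ and all $l$. Then every partial derivative of $G_m$ of order $b\ge0$ has absolute value at most $C\rho^{-b}\rho_1\cdots\rho_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=1$, the first statement is the fundamental theorem of calculus. For $i>1$, differentiate under the integral and use induction.

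The second statement is trivial for $m=0$. Otherwise, the interval of integration has length at most $2\rho_1$ and lies within distance $\rho_1$ of $z_0$. Induction gives $|G_m|\le2^m\rho_1\cdots\rho_m$. Applying this with each $\rho_l$ doubled bounds $G_m$ by $4^m\rho_1\cdots\rho_m$ on the cube of half-side $\rho$ around $(z,a)$. Rescale this cube and use the equivalence of norms on polynomials of degree at most $m$ in $m+1$ variables.
\end{proof}

\begin{example}
For $(j,p)=(2,3)$, the function constructed below is
\[
F(x)=\tfrac12\big(u^\top x-h_{R_2}(x)\big)^2-\tfrac12\big(h_{R_1}(x)-h_{R_2}(x)\big)^2,\qquad R_1=1,\quad R_2=\kappa^{-1/2}.
\]
The first term supplies curvature in the direction $u$, and it has size at most $\kappa$ on $X$. The second term has little curvature, but it cancels the first on $X$ up to $C\kappa^{3/2}$. The third derivative of $F$ is also at most $C\kappa^{3/2}$.
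\end{example}

\begin{proof}[Proof of Proposition~\ref{prop:fool}]
Choose the scales
\[
R_1=1,\qquad R_{i+1}=\kappa^{-1/(p-i)}R_i\quad(1\le i<j).
\]
The quantity
\begin{equation}\label{eq:B}
B=\kappa R_i^{\,i-p}\prod_{l=i+1}^j(\kappa R_l)
\end{equation}
does not depend on $i\in\{1,\ldots,j\}$, because the ratio of two consecutive values is $\kappa(R_{i+1}/R_i)^{p-i}=1$. Taking $i=1$ and $i=j$ gives
\begin{equation}\label{eq:B2}
B=\prod_{l=1}^j(\kappa R_l)=\kappa R_j^{\,j-p}=\kappa^{2\alpha}.
\end{equation}
Write $t_l=\tau_{R_l}(x)$, so that $t_1\le\cdots\le t_j$, and define
\[
F(x)=G_j\big(u^\top x;\,h_{R_1}(x),\ldots,h_{R_j}(x)\big).
\]
All applications of Lemma~\ref{lem:gon}(2) below use $z_0=h_*(x)$.

\emph{Values on the design.} For $x\in X$, we have $w(x)=0$ and $t_l=R_l$. By \eqref{eq:hR} and Lemma~\ref{lem:gon}(2) with $\rho_l=\kappa R_l$,
\begin{equation}\label{eq:small}
|F(x)|\le CB.
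\end{equation}

\emph{Derivatives.} Fix $x\in\R^d$ and $r\in\{j,p\}$. Expand $D^rF(x)$ by \eqref{eq:chain}, assigning one argument of $G_j$ to each block of the partition. Since $u^\top x$ is linear, only singletons can be assigned to $z$ in a nonzero term. The term with every block assigned to $z$ equals $u^{\otimes j}$ if $r=j$, and it vanishes if $r=p$.

Consider any other term. Suppose that it assigns $m$ singletons to $z$ and $b\ge1$ blocks to the arguments $a_l$. Let $i$ be the smallest index $l$ that occurs. The sizes of these $b$ blocks sum to $r-m$. By \eqref{eq:hR} and $t_l\ge t_i$, the product of the inner derivatives is at most
\begin{equation}\label{eq:inner}
C\kappa^bt_i^{\,b-r+m}.
\end{equation}

To bound the outer derivative, differentiate first in $a_i$ and use Lemma~\ref{lem:gon}(1). The $m$ derivatives in $z$ act only on the factor $G_{i-1}$. The other $b-1$ derivatives are in $a_i,\ldots,a_j$, so they act only on the factor $G_{j-i}$.

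All arguments of $G_{i-1}$ lie within $3t_i$ of $h_*(x)$, by \eqref{eq:tau} and \eqref{eq:hR}. Its derivative is therefore at most $Ct_i^{\,i-1-m}$. For $G_{j-i}$, apply Lemma~\ref{lem:gon}(2) with the radii $\kappa t_{i+1},\ldots,\kappa t_j$ and with $\rho=\kappa t_i$. Its derivative is at most $C(\kappa t_i)^{1-b}\prod_{l>i}(\kappa t_l)$. Multiplying these two bounds by \eqref{eq:inner}, we find that the term is at most
\begin{equation}\label{eq:term}
C\kappa\,t_i^{\,i-r}\prod_{l=i+1}^j(\kappa t_l).
\end{equation}

For $l\ge i$, \eqref{eq:tau} gives $t_l/R_l\le\max\{1,2w/R_i\}\le6t_i/R_i$. By \eqref{eq:B}, the expression \eqref{eq:term} is thus at most
\[
CB\,R_i^{\,p-r}\,(t_i/R_i)^{j-r}\le CB\,R_j^{\,p-r},
\]
where we used $t_i\ge R_i$ and $j\le r\le p$. Summing the terms and using \eqref{eq:B2} yields
\begin{equation}\label{eq:deriv}
\|D^pF(x)\|\le CB,\qquad\|D^jF(x)-u^{\otimes j}\|\le C\kappa\le\tfrac12.
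\end{equation}

Finally, set $f=\gamma F$ with $\gamma=1/(C_2B)$, where $C_2\ge1$ exceeds the constants in \eqref{eq:small} and \eqref{eq:deriv}. The bounds on $\gamma$ follow from $B=\kappa^{2\alpha}$. The bound on $|u^\top x|$ follows from \eqref{eq:flat} and $0\in X$.
\end{proof}

\subsection{The Randomized Lower Bound}\label{sec:ranlow}

Against a randomized method, the function cannot depend on the sampled points. The noise alone must then conceal the direction $u$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(2)]
Let $n=q+k+1$, $\kappa_1=\sqrt{2\log(20n)/d}$, and $R=\kappa_1^{-j/p}$. For a unit vector $u$, define
\[
f_u(x)=\frac{\gamma}{j!}(u^\top x)^j\chi(x/R),\qquad\gamma=cR^{p-j}=c\kappa_1^{-2\beta}.
\]
Then $\|D^jf_u(0)\|=\gamma$ and $\|D^pf_u\|\le C\gamma R^{j-p}$. On the set $K_u=\{x:|u^\top x|\le\kappa_1\|x\|\}$, we have $|f_u|\le\gamma(2\kappa_1R)^j$. For small $c$, both upper bounds are at most $1$. Hence $g=\pm f_u$, together with $\tilde g=0$ on $K_u$ and $\tilde g=g$ elsewhere, is admissible.

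Fix the random choices of the method and run it with zero answers. Choose $u$ uniformly. By \eqref{eq:cap}, all prior and queried points lie in $K_u$ with probability at least $9/10$. On this event the method returns the same estimate for both signs, and its error is at least $\gamma$ for one of them. Averaging over the sign, $u$, and the random choices of the method gives an admissible pair on which the error is at least $\gamma$ with probability at least $9/20>1/3$.
\end{proof}

\section{Construction of Designs Achieving the Exponents}

Choose $c_1,\ldots,c_p$ so that $2\sum_sc_ss=1$ and $\sum_sc_ss^{2l+1}=0$ for $1\le l<p$. This is a nonsingular system of Vandermonde type. Let $F$ be a function whose values are scalars or multilinear forms. For a step $\delta>0$, a unit vector $v$, and an orthogonal matrix $Q$ with columns $v_1,\ldots,v_d$, put
\begin{align*}
\partial_{\delta,v}F(x)&=\frac1\delta\sum_{s=1}^pc_s\big(F(x+s\delta v)-F(x-s\delta v)\big),\\
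\cD_{\delta,Q}F(x)&=\sum_{m=1}^d\partial_{\delta,v_m}F(x)\otimes v_m.
\end{align*}
The operator $\cD_{\delta,Q}$ agrees with $D$ on polynomials of degree less than $p$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:sqrt}
\Big\|\sum_mT_m\otimes v_m\Big\|\le\sqrt d\,\max_m\|T_m\|.
\end{equation}
In particular, $\cD_{\delta,Q}$ multiplies the supremum norm by at most $C\sqrt d/\delta$.

\begin{algo}[Nested design]\label{alg}\leavevmode
\begin{enumerate}
\item For the deterministic design, set $Q_1=\cdots=Q_j=I$ and
\[
\delta_1=(\eps/L)^{1/p},\qquad\delta_{i+1}=d^{1/(2(p-i))}\,\delta_i.
\]
For the randomized design, draw $Q_1,\ldots,Q_j$ independently from the Haar measure on $SO(d)$, and set every $\delta_i$ equal to $d^{j/(2p)}(\eps/L)^{1/p}$.
\item With $\cD_i=\cD_{\delta_i,Q_i}$, return $\widehat T=\cD_j\cdots\cD_1\tilde g(y)$.
\end{enumerate}
\end{algo}

Either version uses at most $(2pd)^j$ evaluations.

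\subsection{The Deterministic Design}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(1)]
Let $e_i=\sup_x\|\cD_i\cdots\cD_1\tilde g(x)-D^ig(x)\|$. The function $D^{i-1}g$ has a $1$-Lipschitz derivative of order $p-i\ge1$. By Taylor's theorem, $\partial_{\delta_i,v}$ computes its directional derivative with error at most $C\delta_i^{p-i}$. Hence \eqref{eq:sqrt} gives
\[
e_i\le C\sqrt d\,\big(e_{i-1}/\delta_i+\delta_i^{p-i}\big).
\]
We have $e_0\le1=\delta_1^p$. If $e_{i-1}\le C\delta_i^{p-i+1}$, then $e_i\le C\sqrt d\,\delta_i^{p-i}$, which equals $C\delta_{i+1}^{p-i}$ when $i<j$. By induction, $e_j\le C\sqrt d\,\delta_j^{p-j}=Cd^\alpha$.
\end{proof}

\subsection{The Randomized Design}

We use two standard facts. By the Poincar\'e inequality, an $M$-Lipschitz function with mean zero on the unit sphere of $\R^d$ has second moment at most $M^2/(d-1)$. Also, if $\Psi:SO(d)\to\R$ is $M$-Lipschitz for the Frobenius norm, then \cite[Theorem~5.17]{Meckes}
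\begin{equation}\label{eq:conc}
\Pr\big(\Psi>\mathbb E\Psi+tM\big)\le e^{-(d-2)t^2/24}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(2)]
Write $\delta=d^{j/(2p)}$. For any frames, the noise contributes at most $C(\sqrt d/\delta)^j=Cd^\beta$ to the error. Let $f$ be $g$ minus its Taylor polynomial of degree $p-1$ at $0$. The estimator is exact on that polynomial, so the rest of the error is $\cD_j\cdots\cD_1f(0)$. Define
\[
M_l=\sup\big\{\|\cD_l\cdots\cD_1D^{j-l}f(x)\|:\ \|x\|\le(j-l)p\delta\big\}.
\]
Taylor's theorem gives $M_0\le C\delta^{p-j}=Cd^\beta$. We must bound $M_j$.

Fix $l\ge1$ and condition on $Q_1,\ldots,Q_{l-1}$. The function $F=\cD_{l-1}\cdots\cD_1D^{j-l}f$ takes values in the $(j-1)$-linear forms. Differentiation commutes with each $\cD_i$, up to the order of the arguments. Thus $F$ is $M_{l-1}$-Lipschitz on the ball of radius $(j-l+1)p\delta$.

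Fix $x$ with $\|x\|\le(j-l)p\delta$ and unit vectors $a_1,\ldots,a_{j-1}$. The function
\[
\psi(v)=\partial_{\delta,v}F(x)[a_1,\ldots,a_{j-1}]
\]
is odd and $CM_{l-1}$-Lipschitz on the unit sphere. If $v_1,\ldots,v_d$ are the columns of $Q_l$, then
\[
\Psi(Q_l):=\big\|\cD_lF(x)[a_1,\ldots,a_{j-1},\cdot\,]\big\|=\Big(\sum_{m=1}^d\psi(v_m)^2\Big)^{1/2}.
\]
This function of $Q_l$ is $CM_{l-1}$-Lipschitz. Each $v_m$ is uniform on the sphere, so the Poincar\'e inequality gives $\mathbb E\Psi\le CM_{l-1}$.

Let each $a_i$ range over a $1/(2j)$-net of the sphere, and let $x$ range over a $(\delta/\sqrt d)$-net of its ball. There are at most $e^{Cd\log d}$ combinations. By \eqref{eq:conc}, with probability at least $1-e^{-d}/j$, all of them satisfy $\Psi\le C\sqrt{\log d}\,M_{l-1}$. Multilinearity extends the bound to all unit vectors $a_i$ at the cost of a factor $2$. By \eqref{eq:sqrt}, $\cD_lF$ is $(C\sqrt d\,M_{l-1}/\delta)$-Lipschitz on the ball, so the bound also extends to all $x$. Therefore $M_l\le C\sqrt{\log d}\,M_{l-1}$.

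For $l=j$, only $x=0$ occurs. There are then at most $e^{Cd}$ combinations, and the same argument gives $M_j\le CM_{j-1}$. Altogether, $M_j\le Cd^\beta(\log d)^{(j-1)/2}$ with probability at least $1-e^{-d}$.
\end{proof}

\section{Consequences for Derivative-Free Optimization}\label{sec:dfo}

\subsection{Spectral Designs for Second-Order Models}

Consider design vectors $x^1,\ldots,x^k$ in the unit ball, with evaluations at $y+\delta x^i$. Any reused points are included in this list, so $q=0$. We measure conditioning for the Hessian by the E-type criterion
\[
\nu=d\cdot\min\Big\{\Big(\frac1k\sum_{i=1}^kP(x^i)^2\Big)^{1/2}:\ P\text{ quadratic},\ \|\nabla^2P\|=1\Big\}.
\]
It is a non-decreasing function of the normalized information matrix of the quadratic model. Averaging over $P(x)=(u^\top x)^2/2$, with $u$ a uniform unit vector, shows that $\nu\le1$.

The classical rotatable designs attain this bound up to a constant. Suppose that a fraction $\theta$ of the points is at the center, and that the others have the moments of the uniform measure on the unit sphere up to degree $4$. Write $\nabla^2P=H_0+mI$ with $\operatorname{Tr}H_0=0$. The mean square of $P$ is then at least
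\[
(1-\theta)\Big(\frac{\|H_0\|_F^2}{2d(d+2)}+\frac{\theta m^2}{4}\Big).
\]
Hence $\nu\ge c$ whenever $1/(2d^2)\le\theta\le1/2$. This range includes the D-optimal weight $\theta=2/((d+1)(d+2))$ \cite{Kiefer}.

\begin{proposition}\label{prop:spectral}
Let $(j,p)=(2,3)$ and $d\ge C\Lambda^3$. The following statements hold for every radius $\delta>0$.
\begin{enumerate}
\item If $\nu>0$, then the Hessian of the ordinary least-squares quadratic fit has worst-case error at least $c\,\nu^{4/3}d\,\eta_0/\Lambda^7$.
\item If distinct points of $\{0,x^1,\ldots,x^k\}$ are at distance at least $s\in(0,1]$ from each other, then every deterministic estimator on this design has worst-case error at least $c\,s^2d\,\eta_0/\Lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X=\{0,x^1,\ldots,x^k\}$. Take $u$ and $h$ from \eqref{eq:flat} and Lemma~\ref{lem:smooth}, and put $P(x)=(u^\top x)^2$. Then $P\le\kappa_0^2$ on $X$. Both functions $\pm P/(\kappa_0\delta)^2$ are consistent with zero data on $\delta X$. The worst-case error $E$ of any estimator therefore satisfies
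\begin{equation}\label{eq:noise}
E\ge2/(\kappa_0\delta)^2.
\end{equation}

For the first statement, let $t=\nu/(4d\kappa^2)\le1$ and $f(x)=h(x,t)^2\chi(x)$. Since $h_*(0)=0$, we have $|h(x,t)|\le3\kappa$ on the support of $\chi$ and $|h(0,t)|\le\kappa t$. Lemma~\ref{lem:smooth} gives
\[
\|D^3f\|\le C\kappa^2/t^2,\qquad\|\nabla^2f(0)\|\le4\kappa^2\le\tfrac14,\qquad|f-P|\le4\kappa^2t\ \text{ on }X.
\]
Consider first the radius $1$. Least squares is an orthogonal projection of the data, so the fit to $f-P$ has root mean square at most $4\kappa^2t$. Its Hessian has norm at most $4d\kappa^2t/\nu=1$. The fit to $P$ has a Hessian of norm $2$. Thus the fitted Hessian of $f$ has norm at least $1$, and its error is at least $3/4$.

For the radius $\delta$, use noiseless values of the admissible function $c\,t^2\kappa^{-2}\delta^3f(x/\delta)$. This gives $E\ge c\,\delta t^2/\kappa^2$. The geometric mean of this bound and \eqref{eq:noise}, with weights $2/3$ and $1/3$, gives $E\ge c\,t^{4/3}/\kappa^2$. This is the first statement.

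For the second statement, let
\[
f(x)=P(x)-\sum_{x'\in X}P(x')\,\chi\big(3(x-x')/s\big).
\]
The cutoffs have disjoint supports. Hence $f=0$ on $X$, $f=P$ near $0$, and $\|D^3f\|\le C\kappa_0^2/s^3$. Rescaling as before and using both signs gives $E\ge c\,\delta s^3/\kappa_0^2$. The same geometric mean gives $E\ge c\,s^2/\kappa_0^2$.
\end{proof}

The second statement covers the usual finite-difference stencils with one step size. The first shows that least squares on a design of polynomial size can reach the exponent $3/4$ only if $\nu\le d^{-3/16+o(1)}$. For second-order regression in this error model, near-optimal conditioning and near-optimal accuracy are incompatible.

\subsection{Noise Floors of DFO Methods}

An optimization method need not estimate derivatives accurately in order to succeed. Our lower bound applies to such methods too, because the derivative in Proposition~\ref{prop:fool} is large at every point. Define the criticality measure
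\[
\operatorname{crit}(x)=\begin{cases}\|\nabla g(x)\|&\text{if }(j,p)=(1,2),\\ \max\{0,-\lambda_{\min}(\nabla^2g(x))\}&\text{if }(j,p)=(2,3).\end{cases}
\]

\begin{corollary}\label{cor:floor}
Let $(j,p)$ be $(1,2)$ or $(2,3)$, let $d\ge3$, and let $\Delta\ge Cd^3\eps$. Consider admissible pairs with $g(0)-\inf g\le\Delta$.
\begin{enumerate}
\item A deterministic method with $O(d^j\Delta/\eps)$ evaluations returns a point with $\operatorname{crit}\le Cd^\alpha\eta_0$. A randomized method with the same budget achieves $\operatorname{crit}\le Cd^\beta(\log d)^{(j-1)/2}\eta_0$ with probability at least $1-(1+\Delta/\eps)e^{-d}$.
\item Suppose that $d\ge C\Lambda^3$. For every deterministic method with $q$ prior points and $k$ evaluations, there is such a pair on which the returned point has $\operatorname{crit}\ge c(d/\Lambda^3)^\alpha\eta_0$. For $(j,p)=(1,2)$, one can also require $(L/3)I\preceq\nabla^2g\preceq LI$.
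\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, let $\eta\ge3$ be the error guarantee of Algorithm~\ref{alg}. Start at $0$. In each round, apply the algorithm at the incumbent, with new frames in the randomized case.

If $j=1$, stop when $\|\widehat T\|\le2\eta$. Otherwise move a distance $\eta$ in the direction of $-\widehat T$. The directional derivative is at most $-\eta$, so $g$ decreases by at least $\eta^2/2\ge1$.

If $j=2$, symmetrize $\widehat T$ and stop when $\lambda_{\min}(\widehat T)\ge-2\eta$. Otherwise a corresponding unit eigenvector $v$ has $v^\top\nabla^2g(x)v\le-\eta$. The average of $g(x\pm\eta v)$ is then at most $g(x)-\eta^3/3$. Moving to the point with the smaller observed value decreases $g$ by at least $\eta^3/3-2\ge1$.

Allow at most $1+\Delta$ rounds. If all estimates meet their guarantee, the method stops within this limit at a point with $\operatorname{crit}\le3\eta$.

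For the second statement, first let $j=1$. Run the method with the answers $\|x\|^2/3$. Let $X$ consist of $0$, the prior and queried points, and the returned point. With $f$ from Proposition~\ref{prop:fool}, set $g=(\|x\|^2+f)/3$. The answers are within $1$ of $g$, and we set $\tilde g=g$ outside $X$. We have $I/3\preceq\nabla^2g\preceq I$ and $g(0)-\inf g\le C\gamma^2\le Cd$. For $x\in X$, the distance from $\gamma u$ to the span of $x$ is at least $\sqrt3\gamma/2$. Hence
\[
3\|\nabla g(x)\|\ge\|2x+\gamma u\|-\gamma/2\ge(\sqrt3-1)\gamma/2.
\]

Now let $j=2$, and form $X$ in the same way from zero answers. Take $F$ and $B=\kappa^{3/2}$ from the proof of Proposition~\ref{prop:fool}. To obtain a bounded function, put $\rho=1/B\ge R_2$ and
\[
\varphi(x)=1-\zeta\Big(\frac{u^\top x-h(x,\rho)}{\rho}\Big).
\]
This cutoff equals $1$ where $w\le\rho/2$ and $0$ where $w\ge3\rho$, and $\|D^r\varphi\|\le C\rho^{-r}$. In the intermediate region, \eqref{eq:tau} places $t_1$ and $t_2$ in $[\rho/6,6\rho]$. There, \eqref{eq:chain}, \eqref{eq:hR}, and Lemma~\ref{lem:gon}(2) give $\|D^rF\|\le C\rho^{2-r}$ for $0\le r\le3$. Together with \eqref{eq:deriv}, this shows that $\|D^3(F\varphi)\|\le CB$ everywhere. Lemma~\ref{lem:gon}(2) also gives $|F\varphi|\le C\rho^2$.

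For small $c$, the function $g=-cF\varphi/B$ therefore has $\|D^3g\|\le1$ and is at most $1$ in absolute value on $X$. It is bounded by $CB^{-3}\le Cd^{9/4}$. By \eqref{eq:deriv}, $u^\top\nabla^2g(x)u\le-c/(2B)$ at every $x\in X$, including the returned point.
\end{proof}

When $(L/3)I\preceq\nabla^2g\preceq LI$, the objective gap lies between $\|\nabla g\|^2/(2L)$ and $3\|\nabla g\|^2/(2L)$. The corollary thus gives the deterministic lower bound $c\,d\eps/\Lambda^3$ and the randomized upper bound $C\sqrt d\,\eps$ stated in the introduction.

\section{Conclusion}

Under bounded evaluation errors, we determined the optimal power of the dimension for estimating derivatives of every fixed order below the order of smoothness. For deterministic first-order models, spectral designs already attain it. At higher orders it is attained by nested designs with increasing steps, and at second order well-conditioned least squares provably misses it. Neither adaptivity nor the reuse of polynomially many evaluations changes the exponent, whereas randomization always lowers it.

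The upper and lower bounds differ by logarithmic factors, and we have not determined the exact dependence on $\log(q+k)$. It also remains open how many evaluations of a nested design can be saved by reuse as the incumbent moves.

\begin{thebibliography}{99}
\small

\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.

\bibitem{BCCS} A.~S. Berahas, L.~Cao, K.~Choromanski, and K.~Scheinberg. A theoretical and empirical comparison of gradient approximations in derivative-free optimization. \emph{Found. Comput. Math.}, 22:507--560, 2022.

\bibitem{BD} G.~E.~P. Box and N.~R. Draper. A basis for the selection of a response surface design. \emph{J. Amer. Statist. Assoc.}, 54:622--654, 1959.

\bibitem{CSV} A.~R. Conn, K.~Scheinberg, and L.~N. Vicente. \emph{Introduction to Derivative-Free Optimization}. SIAM, 2009.

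\bibitem{DG} N.~Doikov and G.~N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

\bibitem{FPBS} A.~A. Farzin, Y.-M. Pun, P.~Braun, and I.~Shames. Spherical-design oracles for zeroth-order optimisation: deterministic, variance-free gradient estimation. arXiv:2610.24373, 2026.

\bibitem{FW} Y.~Feng and T.~Wang. Stochastic zeroth-order gradient and Hessian estimators: variance reduction and refined bias bounds. \emph{Inf. Inference}, 12, 2023.

\bibitem{Gon} W.~Gontcharoff. Recherches sur les d\'eriv\'ees successives des fonctions analytiques. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 47:1--78, 1930.

\bibitem{HJP} W.~Hare, G.~Jarry-Bolduc, and C.~Planiden. A matrix algebra approach to approximate Hessians. \emph{IMA J. Numer. Anal.}, 44, 2024.

\bibitem{JLGJ} C.~Jin, L.~T. Liu, R.~Ge, and M.~I. Jordan. On the local minima of the empirical risk. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

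\bibitem{Kiefer} J.~Kiefer. Optimum experimental designs V, with applications to systematic and rotatable designs. In \emph{Proc. Fourth Berkeley Symposium}, vol.~1, 1961.

\bibitem{KMSX} A.~J. Kleywegt, J.~Milz, M.~Singh, and W.~Xie. Optimal spectral design with prior information. arXiv:2605.27837, 2026.

\bibitem{LDT} T.~Loginov, D.~Dvinskikh, N.~Tupitsa, O.~Osmanov, Y.~Dorn, and A.~Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

\bibitem{McS} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.

\bibitem{Meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin. A survey of optimal recovery. In \emph{Optimal Estimation in Approximation Theory}, Plenum, 1977.

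\bibitem{MW} J.~J. Mor\'e and S.~M. Wild. Estimating derivatives of noisy simulations. \emph{ACM Trans. Math. Software}, 38(3), 2012.

\bibitem{PTJ} Y.~Peng, Z.~Tang, and W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550, 2026.

\bibitem{RL} A.~Risteski and Y.~Li. Algorithms and matching lower bounds for approximately-convex optimization. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{Stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\end{thebibliography}
\end{document}
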